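# A Tight Randomness Analysis for Nonsmooth Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) minimizes an average of $N$ convex Lipschitz functions to accuracy $\epsilon$ with $O(\epsilon^{-2})$ subgradient queries, whereas deterministic methods need $\Omega(N/\epsilon)$. SGD spends $\epsilon^{-2}\log N$ random bits on this speedup, and it has not been known how many are required. We prove that $O(\log N\log\log(1/\epsilon))$ bits suffice for $O(\epsilon^{-2}\log^2(1/\epsilon))$ queries, in every dimension, when $N\ge\epsilon^{-3}$. The algorithm pulls the SGD iterate slightly toward old iterates at all dyadic time scales. It follows its full-gradient counterpart even when the iterate reveals all future samples. A matching lower bound on the number of bits holds for every algorithm that selects indices from its seed alone, and for all algorithms once $N$ is large enough. In contrast, averaged constant-step SGD needs nearly $1/\epsilon$ bits at this query cost, whichever generator it uses.

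## 1 Introduction

Random sampling makes the cost of convex learning independent of the size of the data set. Woodworth and Srebro (2016) showed that this randomness cannot be dispensed with: a deterministic method needs $\Omega(N/\epsilon)$ queries on a problem that SGD solves with $O(\epsilon^{-2})$. Their result separates no randomness from unlimited randomness. Implementations lie between the two, since they expand a short seed into a long sequence of indices. The usual analysis does not cover this case. A high-dimensional iterate can record the seed, and the next stochastic gradient is then no longer conditionally unbiased.

This leaves two questions: *i*) how many random bits are needed to retain the query complexity of SGD? and *ii*) is a good generator enough, or must the algorithm change? For (*i*), we give matching upper and lower bounds, together with the trade-off between bits and queries. For (*ii*), we show that no short-seed generator preserves the rate of standard SGD, and we give a modification that works.

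To state the results, let

$$F(w)=\frac1N\sum_{i=1}^N f_i(w),$$

where each $f_i:\mathbb R^d\to\mathbb R$ is convex and Lipschitz. The *error* of a point $w$ is $F(w)-\min_{\mathcal W}F$, where $\mathcal W$ is the feasible set. We write $n$ for the number of queries and $r$ for the number of random bits. All logarithms are in base two.

Our results say that, for large $N$, the randomness of $K$ independent indices gives error

$$n^{-(1-2^{-K})/2},$$

up to a factor $O(\log n)$, and no less. The randomness of about $\log\log n$ indices therefore does the work of all $n$. To our knowledge, every earlier dimension-free guarantee with $\tilde O(\epsilon^{-2})$ queries uses $\tilde\Omega(\epsilon^{-2})$ bits, so the dependence on $\epsilon$ improves exponentially.

## 2 Preliminaries

We normalize the Lipschitz constant and the initial distance. For general values $G$ and $D$, all errors are multiplied by $GD$.

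**Assumption 1.** Each $f_i$ is convex and 1-Lipschitz. The set $\mathcal W\subseteq\mathbb R^d$ is closed and convex, with Euclidean projection $\Pi$. A given point $x_0\in\mathcal W$ lies within distance 1 of a minimizer $w^*$ of $F$ on $\mathcal W$.

A query $(i,w)$ with $w\in\mathcal W$ returns $f_i(w)$ and a subgradient $g_i(w)$, where $g_i$ is an arbitrary fixed selection. The average $\bar g=\frac1N\sum_i g_i$ is a subgradient of $F$. We take $N=2^b$ and identify indices with $\{0,1\}^b$. Other values of $N$ are handled by adding zero functions, which costs a factor of at most two in the error. The index may stand for all $b$ random bits consumed by one call to a stochastic oracle.

An *$(n,r)$-algorithm* draws a uniform seed $\omega\in\{0,1\}^r$. It then makes at most $n$ queries and outputs a point of $\mathcal W$, using deterministic measurable rules. It is *oblivious* if its indices depend only on the seed. Its query points may still be adaptive. SGD driven by any generator is oblivious.

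Standard SGD with step size $\eta$ sets $w_1=x_0$ and $w_{t+1}=\Pi(w_t-\eta g_{i_t}(w_t))$, and outputs $\frac1n\sum_{t\le n}w_t$. With independent indices its expected error is $O(n^{-1/2})$, which is optimal for large $N$ (Nemirovski and Yudin 1983).

Our generator uses the following construction.

**Lemma 1** (Alon et al. 1992). *For all integers $b,q\ge1$ there is a map $\psi:\{0,1\}^{2q}\to\{0,1\}^b$, computable in time polynomial in $b$ and $q$, such that for uniform $u$ and every nonzero $c\in\{0,1\}^b$,*

$$\big|\mathbb E(-1)^{\langle c,\psi(u)\rangle}\big|\le b\,2^{-q}.$$

## 3 Short-Seed Stochastic Subgradient Methods

We first show that changing the generator is not enough. We then give the algorithm, its convergence rate, and the matching lower bound. Proofs are in the appendices.

### 3.1 The necessity of a new algorithm

**Theorem 2.** *Let $N\ge2n$ and $r+1\le\sqrt n/4$. Fix a step size $\eta\in(0,1]$ and any map from $r$-bit seeds to index sequences. There is a problem satisfying Assumption 1 on which standard SGD has, for every seed, error at least*

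$$\frac{1}{32\,n^{1/4}\sqrt{r+1}}.$$

Thus standard SGD needs $\tilde\Omega(1/\epsilon)$ bits to reach error $\epsilon$ in $\tilde O(\epsilon^{-2})$ steps. With a polylogarithmic seed it needs $\tilde\Omega(\epsilon^{-4})$ steps. In the hard problem, the components about to be sampled push the iterate in directions that most other components penalize.

### 3.2 An anchored algorithm

Fix a budget $n=2^L$ with $L\ge4$, and let $q=\lceil\log(b\sqrt n)\rceil$. View $\{0,1\}^{2q}$ as a field, and fix distinct elements $\theta_1,\dots,\theta_n$. From uniform $\zeta\in\{0,1\}^b$ and $u,u'\in\{0,1\}^{2q}$, generate

$$i_t=\zeta\oplus\psi(u+\theta_tu'),\qquad t=1,\dots,n. \tag{1}$$

This uses $b+4q$ bits.

Algorithm 1 runs in $K$ phases and divides each phase into dyadic blocks. The point at which a block starts is its *anchor*. When the block ends, the iterate moves a fraction $1/(L+1)$ of the way back to that anchor.

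> **Algorithm 1: Anchored SGD**
>
> **Input:** $x_0$, budget $n=2^L$, number of phases $K\le L$, step sizes $\eta_1,\dots,\eta_K$. Set $\alpha=L/(L+1)$.
>
> **Procedure** $\mathrm{Block}(I,x)$:
> 1. If $I=\{t\}$, record $w_t=x$ and set $z=\Pi(x-\eta g_{i_t}(x))$.
> 2. Otherwise, split $I$ into its left half $I'$ and right half $I''$, and set $z=\mathrm{Block}(I'',\mathrm{Block}(I',x))$.
> 3. Return $\alpha z+(1-\alpha)x$.
>
> **For** $k=1,\dots,K$:
> 1. Set $m_k=n2^{-k}$ and $\eta=\eta_k$. Draw a fresh seed for (1).
> 2. Call $\mathrm{Block}(\{1,\dots,m_k\},x_{k-1})$.
> 3. Set $x_k=\frac1{m_k}\sum_{t\le m_k}w_t$.
>
> **Output:** $x_K$.

The algorithm is oblivious and makes fewer than $n$ queries. It stores $O(\log n)$ vectors. Each query is accompanied by one projection and, on average, $O(1)$ vector operations.

### 3.3 Comparison with existing algorithms

The table lists the cost of reaching expected error $\epsilon$ when $N\ge\epsilon^{-3}$.

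| Method | Queries | Random bits |
|---|---|---|
| Any deterministic method (Woodworth and Srebro 2016) | $\Omega(N/\epsilon)$ | $0$ |
| SGD, independent indices | $O(\epsilon^{-2})$ | $O(\epsilon^{-2}\log N)$ |
| SGD, expander walk (Duchi et al. 2012) | $O(\epsilon^{-2}\log N)$ | $O(\epsilon^{-2}\log N)$ |
| Algorithm 1, fixed $K$ | $\tilde O(\epsilon^{-2/(1-2^{-K})})$ | $O(K\log N)$ |
| Algorithm 1, $K=\lceil\log L\rceil$ | $O(\epsilon^{-2}\log^2\frac1\epsilon)$ | $O(\log N\log\log\frac1\epsilon)$ |

General derandomization tools do not give the last row. The generator of Nisan (1992) has a seed proportional to the memory of the algorithm, and hence to $d$. The method of Hoza and Klivans (2018) for adaptively chosen estimation tasks spends fresh bits on every round.

### 3.4 Convergence rate

The analysis needs only one property of the generator.

**Lemma 3.** *Let $\phi_1,\dots,\phi_n:\{0,1\}^b\to\mathbb R^d$ be fixed functions, each with mean zero and mean square at most 1. For every $I\subseteq\{1,\dots,n\}$, the indices (1) satisfy*

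$$\mathbb E\Big\|\sum_{t\in I}\phi_t(i_t)\Big\|^2\le2|I|.$$

Lemma 3 does not apply to the gradient noise at $w_t$, because $w_t$ depends on the seed. We therefore introduce a *reference run*, used only in the analysis. In a phase of length $m$, it calls Block from the same point, with $\bar g$ in place of $g_{i_t}$. Let $y_1,\dots,y_m$ be its recorded points, and put

$$\xi_t=g_{i_t}(y_t)-\bar g(y_t),\qquad \xi_I=\sum_{t\in I}\xi_t.$$

The next lemma is the main step. It involves no probability.

**Lemma 4.** *Under Assumption 1, for every index sequence,*

$$\max_{t\le m}\|w_t-y_t\|^2\le\eta^2\Big(8m+4L\sum_I\|\xi_I\|^2\Big),$$

*where the sum runs over the dyadic blocks of the phase.*

The difficulty is that movement during the left half of a block may be correlated with the noise in its right half. Independent sampling would make this cross term vanish in expectation. Here, the pull toward the anchor produces a negative quadratic term in the movement, which absorbs the cross term whatever the correlation is.

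Each phase now removes most of the deviation left by the preceding one, which gives our main theorem.

**Theorem 5.** *Let $n=2^L$, $L\ge4$ and $1\le K\le L$. Set*

$$\sigma=\frac{L}{\sqrt n},\qquad \lambda=\sigma^{-2^{-K}},\qquad \rho_k=2^{-k}\lambda^{1-2^k},\qquad \eta_k=\frac{\rho_k}{4L\sqrt{m_k}}.$$

*Under Assumption 1, Algorithm 1 uses $K\big(b+4\lceil\log(b\sqrt n)\rceil\big)$ random bits and satisfies*

$$\mathbb EF(x_K)-F(w^*)\le54\Big(\frac{\log n}{\sqrt n}\Big)^{1-2^{-K}}.$$

*For $K=\lceil\log\log n\rceil$, the right side is at most $77\log n/\sqrt n$.*

### 3.5 Optimal seed length

The exponent in Theorem 5 cannot be improved by another generator or another update rule.

**Theorem 6.** *Let $K\ge0$ be an integer and $N\ge64n$. Put $M=n$ for oblivious algorithms, and $M=2^{n(n+1)^K}$ for arbitrary algorithms. Suppose that*

$$r<(K+1)\log\frac{N}{2M}.$$

*In every sufficiently large dimension, each such $(n,r)$-algorithm has a problem satisfying Assumption 1 on which its error, for every seed, is at least*

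$$\tfrac1{64}\,n^{-(1-2^{-K})/2}.$$

**Corollary 7.** *Let $r^*$ be the least seed length with which an oblivious algorithm guarantees expected error $\epsilon$, in all dimensions, using at most $\epsilon^{-2}\log^3(1/\epsilon)$ queries. As $\epsilon\to0$:*

1. *If $N\ge\epsilon^{-3}$, then $r^*=\Theta(\log N\log\log(1/\epsilon))$.*
2. *If $\log N/\log(1/\epsilon)\to\infty$, then $r^*=(1+o(1))\log N\log\log(1/\epsilon)$.*
3. *If $\log N\ge\epsilon^{-3\log\log(1/\epsilon)}$, the formula in 2) also holds for arbitrary algorithms.*

**Remark 1.** For any $N$, an arbitrary algorithm that guarantees expected error below $1/2$ needs $r>\log(N/2n)$. Otherwise, answer every query with zero. At least $N/2$ indices are then queried by no seed. On $\mathcal W=[-1,1]$, assign $N/2$ of them the function $w$, or assign them the function $-w$, and set all other components to zero. One of the two choices gives expected error at least $1/2$. So for all $N\ge\epsilon^{-3}$, our seed length is within a factor $O(\log\log(1/\epsilon))$ of optimal among all algorithms. If $\epsilon^{-2-\delta}$ queries are allowed, for a fixed $\delta\in(0,1)$, a constant $K$ suffices and the optimum among all algorithms is $\Theta(\log N)$.

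**Remark 2.** The proof of Lemma 4 uses only that the maps $g_i$ are monotone and bounded by 1. The lemma therefore also holds for such operators when they are not subgradients.

## 4 Related Work

Optimization with dependent samples has mostly been analyzed through mixing (Duchi et al. 2012; Dorfman and Levy 2022). A sequence that is determined by its first few terms does not mix. Uniform convergence does not help either, since it fails in high dimension (Shalev-Shwartz et al. 2010). Jin et al. (2025) reuse samples across the subproblems of variance-reduced methods. Their reduction solves each subproblem to high accuracy and adds fresh noise, and its aim is to save samples rather than bits.

Interpolating toward an old iterate is the Krasnosel'skii–Mann relaxation, known in deep learning as Lookahead (Zhang et al. 2019). Our Block procedure is an instance of its nested form (Pushkin and Barba 2021). What is new is the use of logarithmically many weak interpolations to replace independence, as expressed in Lemma 4.

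The proof of that lemma combines dyadic chaining, as in the Rademacher–Menshov inequality, with the monotonicity step of Bassily et al. (2020). Comparison with a full-gradient trajectory appears in Amir, Livni and Srebro (2022). The telescoping across phases is the localization argument of Feldman, Koren and Talwar (2020). Doubly exponential schedules are familiar from learning with few switches (Cesa-Bianchi, Dekel and Shamir 2013). The generator (1) combines the samplers of Chor and Goldreich (1989) and Goldreich and Wigderson (1997).

Theorem 2 uses a nonsmooth term that opens one new coordinate per step, as in Amir, Koren and Livni (2021) and Koren et al. (2022). It also uses heavy paths (Sleator and Tarjan 1983). Theorem 6 hides directions by a random rotation and a threshold, following Woodworth and Srebro (2016).

## 5 Conclusion

We determined how many random bits are needed to approach the query complexity of SGD on Lipschitz convex finite sums. The answer is of order $\log N\log\log(1/\epsilon)$, and anchored SGD attains it. Two refinements remain open. We do not know whether the factor $\log^2(1/\epsilon)$ in the query count can be removed. For adaptively chosen indices and moderate $N$, the bounds on the seed length still differ by a factor $\log\log(1/\epsilon)$.

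---

# Supplementary Materials

## A Basic Property of the Generator

**Proof of Lemma 3.** Write $\chi_c(i)=(-1)^{\langle c,i\rangle}$. Since $\phi_t$ has mean zero, $\phi_t=\sum_{c\ne0}\hat\phi_t(c)\chi_c$, and Parseval's identity gives $\sum_c\|\hat\phi_t(c)\|^2\le1$. By Lemma 1, $\beta_c=\mathbb E\chi_c(\psi(u))$ satisfies $\beta_c^2\le1/n$ for $c\neq0$.

For $s\ne t$, the field elements $u+\theta_su'$ and $u+\theta_tu'$ are independent and uniform. Averaging over $\zeta$ removes all products of distinct characters, so

$$\mathbb E\langle\phi_s(i_s),\phi_t(i_t)\rangle=\sum_{c\ne0}\beta_c^2\,\langle\hat\phi_s(c),\hat\phi_t(c)\rangle\le\frac1n.$$

Each $i_t$ is uniform, so each diagonal term is at most 1. The total is at most $|I|+|I|^2/n\le2|I|$. ∎

## B Proof of the Lower Bound for Standard SGD

**Proof of Theorem 2.** Let $\epsilon_*=n^{-1/4}(r+1)^{-1/2}$. In all cases $\mathcal W$ is the unit ball and $x_0=0$. The hypothesis on $r$ implies $n\ge16$.

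If $\eta\le1/(n\epsilon_*)$, take $d=1$ and $f_i(w)=-\epsilon_*w/2$. All iterates are at most $1/2$, so the error is at least $\epsilon_*/4$.

If $\eta\ge\epsilon_*$, take $d=1$, $f_i(w)=|w|$ and $g_i(0)=-1$. The iterates alternate between $0$ and $\eta$, so the error is at least $\epsilon_*/3$.

In the remaining case, set $\gamma=\frac12\min\{1,1/(\eta\sqrt n)\}$ and $h=\gamma\eta$. Then $h\sqrt n\le1/2$, and

$$\gamma h\sqrt n=\frac14\min\Big\{\eta\sqrt n,\frac1{\eta\sqrt n}\Big\}\ge\frac1{4\sqrt n\,\epsilon_*}=\frac{(r+1)\epsilon_*}4. \tag{2}$$

*The problem.* Form the tree of prefixes of the generated index sequences. The weight of a prefix is the number of seeds that produce it. At each internal node, mark one child of largest weight as *heavy*. A step to any other child at least halves the weight, so each sequence has at most $r$ steps that are not heavy.

For a node $s$, let $C_s$ be the set of indices met by following heavy children from $s$. Then $|C_s|\le n\le N/2$. Use one coordinate for each node other than the root, and let $P_i$ project onto the coordinates $s$ with $i\notin C_s$. Define

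$$f_i(w)=\gamma\|w^+\|+\gamma H(\|P_iw\|),\qquad H(x)=\begin{cases}x^2/(2h),&x\le h,\\ x-h/2,&x>h,\end{cases}$$

where $w^+$ is the coordinatewise positive part. These functions are convex and 1-Lipschitz, and $\min F=F(0)=0$.

Suppose that $w\le0$ and that its support has a unique deepest node $s$, where $s$ is the root if $w=0$. If the extension $si$ is a node, the coordinate vector $e_{si}$ is a subgradient of $\|w^+\|$ at $w$. The oracle uses this subgradient for the first term. Elsewhere its choice is arbitrary.

*The trajectory.* Fix a seed and let $s_t=(i_1,\dots,i_t)$. By induction, step $t$ sets coordinate $s_t$ to $-h$ and multiplies $P_{i_t}w_t$ by a number in $[0,1]$. Hence $w_{t+1}$ is supported on $s_1,\dots,s_t$, with entries in $[-h,0]$. Its norm is at most $1/2$, so the projection is inactive. Coordinate $s_t$ remains equal to $-h$ as long as the steps after $t$ are heavy.

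Split the times $1,\dots,n-1$ into runs, beginning a new run at each step that is not heavy. There are at most $r+1$ runs. The coordinates opened in a run of length $\ell$ equal $-h$ in at least $\ell,\ell-1,\dots,1$ of the iterates $w_2,\dots,w_n$, respectively. The average $\bar w$ therefore satisfies

$$\|\bar w\|^2\ge\frac{h^2}{n^2}\sum_{\text{runs}}\frac{\ell^3}{3}\ge\frac{h^2(n-1)^3}{3n^2(r+1)^2}\ge\frac{h^2n}{4(r+1)^2}.$$

In particular, $\|\bar w\|\ge2h$.

*The error.* Every coordinate is retained by at least half of the projections, so

$$\frac1N\sum_i\|P_i\bar w\|\ge\frac1N\sum_i\frac{\|P_i\bar w\|^2}{\|\bar w\|}\ge\frac{\|\bar w\|}2.$$

Using $H(x)\ge x-h/2$ and then (2),

$$F(\bar w)\ge\frac{\gamma(\|\bar w\|-h)}2\ge\frac{\gamma\|\bar w\|}4\ge\frac{\gamma h\sqrt n}{8(r+1)}\ge\frac{\epsilon_*}{32}.\qquad∎$$

## C Proofs for Anchored SGD

Since $(1-\alpha)/\alpha=1/L$, any vectors with $X^+=\alpha Z+(1-\alpha)X$ satisfy

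$$\|X^+\|^2-\|X\|^2+\frac1L\|X^+-X\|^2=\alpha\big(\|Z\|^2-\|X\|^2\big). \tag{3}$$

A phase has length $m=2^J$ with $J+1\le L$, so its blocks have at most $L$ different sizes.

**Proof of Lemma 4.** For a block $I$, let $\Delta_I^-$ be the input of the actual run minus the input of the reference run. Define $\Delta_I^+$ in the same way for the returned points, and $Z_I$ for the points $z$. Then $\Delta_I^+=\alpha Z_I+(1-\alpha)\Delta_I^-$. Define

$$V_{\{t\}}=4,\qquad V_I=V_{I'}+V_{I''}+L\|\xi_{I''}\|^2.$$

We prove by induction on $j$ that every block of size $2^j$ satisfies

$$\|\Delta_I^+\|^2-\|\Delta_I^-\|^2+\frac1L\|\Delta_I^+-\Delta_I^-\|^2\le-2\eta\alpha^{j+1}\langle\xi_I,\Delta_I^-\rangle+\eta^2V_I. \tag{4}$$

*Base case.* For $I=\{t\}$ we have $\Delta_I^-=w_t-y_t$. Convexity of $f_{i_t}$ gives $\langle g_{i_t}(w_t)-g_{i_t}(y_t),\Delta_I^-\rangle\ge0$. Since $\Pi$ is nonexpansive,

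$$\|Z_I\|^2\le\big\|\Delta_I^--\eta\big(g_{i_t}(w_t)-\bar g(y_t)\big)\big\|^2\le\|\Delta_I^-\|^2-2\eta\langle\xi_t,\Delta_I^-\rangle+4\eta^2.$$

Now (3) gives (4).

*Inductive step.* For $j\ge1$ we have $\Delta_{I'}^-=\Delta_I^-$, $\Delta_{I''}^-=\Delta_{I'}^+$ and $Z_I=\Delta_{I''}^+$. Put $D=\Delta_{I'}^+-\Delta_{I'}^-$. Add (4) for the two halves, and discard the nonnegative term $\frac1L\|\Delta_{I''}^+-\Delta_{I''}^-\|^2$. This gives

$$\|Z_I\|^2-\|\Delta_I^-\|^2\le-2\eta\alpha^j\langle\xi_I,\Delta_I^-\rangle+\Big[-2\eta\alpha^j\langle\xi_{I''},D\rangle-\frac1L\|D\|^2\Big]+\eta^2(V_{I'}+V_{I''}).$$

The bracket is at most $L\eta^2\|\xi_{I''}\|^2$ for every $D$. Applying (3) and $\alpha\le1$ proves (4).

*From blocks to iterates.* Fix $t$ and descend from the whole phase to the leaf $\{t\}$. Entering a left half leaves the input unchanged. Entering a right half replaces it by the output of the left half. So $w_t-y_t$ is reached from $0$ by passing through disjoint left halves $B_1,\dots,B_p$ in succession, where $p\le L$. If $p=0$ there is nothing to prove.

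Let $\mu=\max_l\|\Delta_{B_l}^+\|$. Summing (4) up to the block that attains this maximum gives

$$\mu^2\le2\eta\mu\sum_l\|\xi_{B_l}\|+\eta^2\sum_lV_{B_l}.$$

The first term on the right is at most $\mu^2/2+2\eta^2L\sum_l\|\xi_{B_l}\|^2$. Also $\sum_lV_{B_l}\le4m+L\sum_{\text{right halves }B}\|\xi_B\|^2$. Therefore

$$\|w_t-y_t\|^2\le\mu^2\le\eta^2\Big(8m+4L\sum_{\text{left halves }B}\|\xi_B\|^2+2L\sum_{\text{right halves }B}\|\xi_B\|^2\Big).\qquad∎$$

The anchors slow the reference run by only a constant factor.

**Lemma 8.** *If the reference run starts at $x$, its average $\bar y=\frac1m\sum_ty_t$ satisfies, for every $w\in\mathcal W$,*

$$F(\bar y)-F(w)\le\frac{e\,\|x-w\|^2}{2\eta m}+\frac\eta2.$$

**Proof.** Put $d_t=\eta^2-2\eta(F(y_t)-F(w))$. At a leaf, the subgradient inequality gives $\|z-w\|^2-\|y_t-w\|^2\le d_t$. By (3) and induction, a block $I$ of size $2^j$ changes the squared distance to $w$ by at most $\alpha^{j+1}\sum_{t\in I}d_t$. For the whole phase this yields $-\|x-w\|^2\le\alpha^{J+1}\sum_td_t$. Now use $\alpha^{J+1}\ge\alpha^L\ge1/e$ and Jensen's inequality. ∎

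**Proof of Theorem 5.** Let $p_k$ be the reference average in phase $k$, and set $p_0=w^*$. Condition on the seeds of the earlier phases. The points $y_t$ of phase $k$ are then fixed, and the functions $\phi_t(i)=g_i(y_t)-\bar g(y_t)$ have mean zero and mean square at most 1.

Lemma 3 gives $\sum_I\mathbb E\|\xi_I\|^2\le2Lm_k$. Hence, by Lemma 4,

$$\mathbb E\|x_k-p_k\|^2\le16\eta_k^2L^2m_k=\rho_k^2.$$

We also have $\|x_0-p_0\|\le1=\rho_0$.

Apply Lemma 8 in phase $k$ with $w=p_{k-1}$, and sum over $k$. Since $F(x_K)-F(p_K)\le\|x_K-p_K\|$,

$$\mathbb EF(x_K)-F(w^*)\le\sum_{k=1}^K\Big(\frac{e\rho_{k-1}^2}{2\eta_km_k}+\frac{\eta_k}2\Big)+\rho_K.$$

For $L\ge4$ we have $\sigma\le1$ and $\lambda\ge1$. Substituting the parameters gives

$$\frac{e\rho_{k-1}^2}{2\eta_km_k}=8e\,2^{-k/2}\sigma\lambda,\qquad \frac{\eta_k}2\le\frac{2^{-k/2}\sigma}{128},\qquad \rho_K=2^{-K}\sigma\lambda.$$

Since $\sum_{k\ge1}2^{-k/2}<2.42$, the total is at most $54\sigma\lambda=54\sigma^{1-2^{-K}}$.

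If $2^K\ge L$, then $\lambda\le n^{1/(2L)}=\sqrt2$, which gives the last claim. The number of bits is that of $K$ seeds for (1). ∎

## D Proofs of Theorem 6 and Corollary 7

The hard problem is built on a tree. A query reveals the direction attached to a node only together with noise. That noise is itself penalized, and removing it requires information from the next level of the tree. We arrange that each level uses up $\log(N/2M)$ bits of the seed.

**Proof of Theorem 6.** Let $\mathcal W$ be the unit ball and $x_0=0$. We may assume that the algorithm makes exactly $n$ queries and is defined for all sequences of answers. Set

$$\kappa=\frac1{2\sqrt n},\qquad \Lambda=(n+1)^K,\qquad \delta=\frac{\kappa}{16\Lambda},\qquad a_k=\kappa^{1-2^{k-K}}\quad(0\le k\le K).$$

Then $\kappa\le a_k\le1$, and $a_k^2=\kappa a_{k+1}$ for $k<K$.

*Step 1: the functions.* Let $\mathcal T$ be the set of index sequences of length at most $K+1$, including the empty sequence $\varnothing$. Take orthonormal vectors $(e_s)_{s\in\mathcal T}$ in $\mathbb R^d$, to be chosen in Step 2. For $|s|\le K$, put

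$$v_{s,i}=a_{|s|}e_s+e_{si}.$$

For a set $A$ of sequences of length at most $K$, define $f_{i,A}$ by

$$4f_{i,A}(w)=-\mathbf 1[\varnothing\in A]\,\langle v_{\varnothing,i},w\rangle+\Big(\sum_{s\in A\setminus\{\varnothing\}}\big(|\langle v_{s,i},w\rangle|-\delta\big)_+^2\Big)^{1/2}.$$

The second term is the norm of a vector of nonnegative convex functions, so it is convex. It is 2-Lipschitz, because the map $w\mapsto(\langle v_{s,i},w\rangle)_s$ has norm at most 2. The first term is $\sqrt2$-Lipschitz. Thus $f_{i,A}$ is convex and 1-Lipschitz.

For the second term, the oracle uses its gradient where the term is positive, and zero otherwise. A summand with $|\langle v_{s,i},w\rangle|\le\delta$ then affects neither the value nor the subgradient.

*Step 2: choosing the vectors.* A *script* of length $t\le n$ is a list $(i_1,A_1),\dots,(i_t,A_t)$ such that, with $\mathcal D_0=\{\varnothing\}$,

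$$A_u\subseteq\{s\in\mathcal D_{u-1}:|s|\le K\},\qquad \mathcal D_u=\mathcal D_{u-1}\cup\{si_u:s\in A_u\}.$$

Each $\mathcal D_u$ is closed under taking prefixes and has at most $n^k$ elements of length $k$. It therefore has at most $\Lambda$ elements of length at most $K$.

Given a seed and a script, answer the $u$-th query using $f_{i_u,A_u}$, whichever index the algorithm asked for. Let $x$ be its next query point, or its output if $t=n$. Then $x$ is a function of the *revealed* vectors $v_{s,i_u}$, where $s\in A_u$ and $u\le t$.

Two kinds of *test vectors* are orthogonal to all revealed vectors. The first kind is $e_s$ with $s\notin\mathcal D_t$. The second is defined when $\mathcal D_t$ has no element of length $K+1$, and is

$$U=\sum_{s\in\mathcal D_t}(-\kappa)^{|s|}a_{|s|}e_s.$$

Indeed, a revealed $v_{s,i}$ has both $s$ and $si$ in $\mathcal D_t$. With $k=|s|$, this gives

$$\langle v_{s,i},U\rangle=(-\kappa)^k(a_k^2-\kappa a_{k+1})=0.$$

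Moreover, $\|U\|^2\le\sum_kn^k\kappa^{2k}\le4/3$.

Choose the orthonormal family uniformly at random. Given the revealed vectors, a test vector is uniform on a sphere in their orthogonal complement. Its inner product with $x$ therefore has second moment at most $2/(d-|\mathcal T|)$. The number of seeds, scripts and test vectors does not depend on $d$. By Markov's inequality and a union bound, for large $d$ there is a family such that

$$|\langle T,x\rangle|\le\delta/2\quad\text{for every seed, script and test vector }T. \tag{5}$$

Fix this family.

*Step 3: choosing the problem.* Call a script *consistent* with $\omega$ if each $i_u$ is the index that the algorithm asks for. Let $S_\omega$ be the set of indices that occur in scripts consistent with $\omega$.

For an oblivious algorithm, $|S_\omega|\le n$. In general, $i_u$ is determined by $\omega$ and $A_1,\dots,A_{u-1}$, and each of these sets has at most $2^\Lambda$ possible values given its predecessors. Thus $|S_\omega|\le\sum_{u=0}^{n-1}2^{u\Lambda}\le2^{n\Lambda}$. In both cases $|S_\omega|\le M$.

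Let $\Omega_s$ be the set of seeds $\omega$ for which $S_\omega$ contains every entry of $s$. Then $\sum_i|\Omega_{si}|\le M|\Omega_s|$. For $|s|\le K$, let $R_s$ consist of $N/2$ indices with the smallest values of $|\Omega_{si}|$. It follows that

$$|\Omega_{si}|\le\frac{2M}N|\Omega_s|\qquad(i\in R_s). \tag{6}$$

The hard problem is $f_i=f_{i,A(i)}$, where $A(i)=\{s:|s|\le K,\ i\in R_s\}$.

*Step 4: the run stays within depth $K$.* Fix any seed $\omega$. We claim that its run on this problem follows the consistent script with $A_u=A(i_u)\cap\mathcal D_{u-1}$.

Suppose this holds before the $u$-th query $(i_u,x)$. If $s\in A(i_u)\setminus\mathcal D_{u-1}$, then $s\ne\varnothing$ and $si_u\notin\mathcal D_{u-1}$. So (5) gives $|\langle v_{s,i_u},x\rangle|\le\delta$, and this summand does not affect the answer. The claim follows by induction.

Write $\mathcal D=\mathcal D_n$. Every $s\in\mathcal D$ has $\omega\in\Omega_s$, and each entry of $s$ belongs to the set $R$ of the preceding prefix. By (6),

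$$1\le|\Omega_s|\le2^r(2M/N)^{|s|}.$$

The hypothesis on $r$ excludes $|s|=K+1$. Hence $U$ is defined, $|\mathcal D|\le\Lambda$, and the output $\hat w$ satisfies $|\langle U,\hat w\rangle|\le\delta/2$.

*Step 5: the error.* For $s\in\mathcal D$, put $c_s=-(-\kappa)^{|s|}$. Then $c_\varnothing=-1$ and $\sum_{s\ne\varnothing}c_s^2\le1/3$. By the Cauchy–Schwarz inequality,

$$4f_i(\hat w)\ge\sum_{s\in\mathcal D:\ i\in R_s}c_s\langle v_{s,i},\hat w\rangle-\delta\Lambda.$$

Each $R_s$ contains exactly half of the indices. Averaging over $i$ gives

$$4F(\hat w)\ge-\frac12\langle U,\hat w\rangle+\Big\langle\frac1N\sum_{s\in\mathcal D}\sum_{i\in R_s}c_se_{si},\ \hat w\Big\rangle-\delta\Lambda.$$

The vectors $e_{si}$ in the double sum are distinct. The vector paired with $\hat w$ in the middle term therefore has norm at most $\sqrt{2/(3N)}\le\kappa/4$. Consequently,

$$4F(\hat w)\ge-\frac\delta4-\frac\kappa4-\frac\kappa{16}\ge-\frac{3\kappa}8.$$

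On the other hand, $4F(e_\varnothing)=-a_0/2$. Since $a_0\ge\kappa$,

$$F(\hat w)-\min_{\mathcal W}F\ge\frac{a_0}{32}\ge\frac1{64}\,n^{-(1-2^{-K})/2}.\qquad∎$$

**Proof of Corollary 7.** For the upper bounds, apply Theorem 5 with a power of two $n=\Theta(\epsilon^{-2}\log^2(1/\epsilon))$ and $K=\lceil\log\log n\rceil$. The seed length is at most

$$(1+o(1))\log\log(1/\epsilon)\cdot\big(\log N+O(\log\log N+\log(1/\epsilon))\big).$$

For the lower bounds, let $n=\lfloor\epsilon^{-2}\log^3(1/\epsilon)\rfloor$. In all three cases $N\ge64n$ for small $\epsilon$. Let $K$ be the largest integer with $n^{2^{-K-1}}>64\epsilon\sqrt n$. Since $\log(64\epsilon\sqrt n)=\Theta(\log\log(1/\epsilon))$, we have $K=(1+o(1))\log\log(1/\epsilon)$.

The error in Theorem 6 exceeds $\epsilon$ for this $K$, so any successful algorithm has

$$r\ge(K+1)\log\frac N{2M}.$$

In case 1), $M=n$ gives $\log(N/2M)\ge(1/3-o(1))\log N$. In case 2), it gives $(1-o(1))\log N$. In case 3),

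$$\log M=n(n+1)^K=\epsilon^{-(2+o(1))\log\log(1/\epsilon)}=o(\log N),$$

so the bound of case 2) holds for arbitrary algorithms. ∎
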